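# On the number of deterministic radial lines needed for the Restricted Isometry Property in Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bastounis and Hansen conjectured that the Restricted Isometry Property (RIP) in levels, possibly after a small perturbation, governs compressed sensing from deterministic radial lines. We show that in three dimensions this approach loses a power of the sparsity against random sampling for a standard class of directions. We work with periodic Meyer wavelets and lines rasterized on an N×N×N grid. Suppose that s non-zero coefficients are allowed in the finest level and at most s in each other level. Directions generated by constant increments in a fixed, locally smooth chart then need at least c·min(s^{4/3}, N²) lines, whatever the increments. For the equal-area golden-angle spiral with density compensation, the number of lines needed is exactly of order min(s^{3/2}, N²). Random directions need only O(s log⁶N). The lower bounds apply to uniform ℓ¹ recovery and to every uniformly stable decoder, and they survive preconditioning and small perturbations.**

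## I. Introduction

A scanner working in the Fourier domain returns $y=Uw$. Here $w$ lists the wavelet coefficients of an image, $U=P_\Omega\,\mathrm{DFT}\,\mathrm{DWT}^{-1}$, and $P_\Omega$ keeps the frequencies in a set $\Omega$. The usual reconstruction is a solution of

$$\min_{w'}\|w'\|_1\quad\text{subject to}\quad Uw'=y. \tag{1}$$

Bastounis and Hansen [1], [2] introduced the RIP in levels to explain when (1) succeeds. In [1] they proposed it as a route to results on deterministic sampling. They conjectured that, given enough radial lines in the plane, $U$ either has this property or is close to a matrix that does, and they asked how many lines are needed.

We study how far this approach can go. In the model of Section II, equally spaced lines in the plane need only a number of lines linear in the sparsity (Remark 2). Three dimensions behave differently. With sparsity $s$ in the finest level and at most $s$ in the others, we obtain the following.

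| Directions in $\mathbb R^3$ | Number of lines |
|---|---|
| Random (Proposition 1) | $\lesssim s\log^6N$ |
| Constant increments in a fixed chart (Theorem 1) | $\gtrsim\min(s^{4/3},N^2)$ |
| Equal-area golden-angle spiral (Theorem 2) | $\asymp\min(s^{3/2},N^2)$ |

The first row follows from known theory. The other two are our main results. To our knowledge, neither a superlinear lower bound nor a sharp count was known for these schemes.

Throughout, $e(t)=e^{2\pi it}$, $\{t\}$ is the fractional part of $t$, and $\langle t\rangle$ is its distance to $\mathbb Z$. Constants may depend on the dimension, the wavelet, and the chart and rank defined in Section III. They never depend on $N$, the sparsities, the increments or the number of lines.

## II. Uniform recovery from radial lines

### A. The model and the RIP in levels

Let $d\ge2$. We use real Meyer wavelets [3] whose scaling function has a smooth Fourier transform, equal to 1 on $[-0.4,0.4]$ and to 0 outside $[-0.6,0.6]$. With $R=2^j$, the periodized tensor wavelets of level $j$ have Fourier coefficients

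$$\hat\psi_{j,i,m}(k)=R^{-d/2}\Psi_i(k/R)\,e(-k\cdot m/R),\qquad 1\le i<2^d,\quad m\in(\mathbb Z/R\mathbb Z)^d.$$

Each $\Psi_i$ is smooth and supported in $\mathcal A=\{0.4\le|\xi|_\infty\le1.2\}$. Together with the constant function, which we assign to level 0, these wavelets form an orthonormal basis of $L^2(\mathbb T^d)$. Put $\mathcal Z=\{0.6<|\xi|_\infty<0.8\}$. A function with spectrum in $2^j\mathcal Z$ has coefficients in level $j$ only.

We keep the levels $0\le j<J$ and set $N=2^{J+1}$, so that all their spectra lie in the grid $\mathbb Z^d\cap[-N/2,N/2)^d$. Take $L$ directions $\theta_n$ in the closed upper unit hemisphere $S_+$. Let $\Omega$ consist of the grid points at $\ell^\infty$ distance less than 1 from some line $\mathbb R\theta_n$, and let

$$U=(\hat\psi_\lambda(k))_{k\in\Omega,\ \lambda}.$$

Our lower bounds also hold for every subset of $\Omega$, and hence for thinner rasterizations.

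**Definition 1** ([1], [4]). *Let $\mathbf M$ denote the division into wavelet levels and let $\mathbf s=(s_0,\dots,s_{J-1})\neq0$. A vector is $(\mathbf s,\mathbf M)$-sparse if it has at most $s_j$ non-zero entries in level $j$, for each $j$. The RIP in levels constant $\delta_{\mathbf s,\mathbf M}(A)$ is the least $\delta$ such that $\big|\|Aw\|_2^2-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all such vectors.*

We write $\tilde s=\sum_js_j$, and $\sigma_{\mathbf s,\mathbf M}(w)_1$ for the $\ell^1$ distance from $w$ to the $(\mathbf s,\mathbf M)$-sparse vectors.

A level-$j$ column of $U$ has squared norm $O(L2^{-j(d-1)})$. Positive results under substantial undersampling therefore require a rescaling. We use $DU$, where $D$ is a non-negative diagonal matrix, known in imaging as density compensation.

### B. Random directions

Li and Adcock [5] proved the RIP in levels for multilevel random sampling. Alberti, Felisi, Santacesaria and Trapasso [6] showed that $s$ random angles, up to logarithms, suffice for $s$-sparse images in planar tomography. Dossal, Duval and Poon [7] treated point sources sampled along radial lines, with random lines or random sources. The benchmark we need follows from the variable density argument of Krahmer and Ward [8].

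**Proposition 1.** *Let $0<\delta<1$ and let $L\ge C\delta^{-2}\tilde sJ^5$ directions be independent and uniform on $S_+$. With probability at least $1-1/N$, there is a diagonal $D$ for which $DU$ has ordinary RIP constant of order $2\tilde s$ at most $\delta$.*

*Proof.* Draw independent $t_n\in[-dN,dN]$ with density proportional to $(1+|t|)^{-1}$, and round $t_n\theta_n$ to the nearest lattice point $k_n$. On the grid, the common law of the $k_n$ satisfies $p(k)\gtrsim J^{-1}(1+|k|)^{-d}$. Also $|\hat\psi_\lambda(k)|^2\lesssim(1+|k|)^{-d}$. Thus the $2^{dJ}$ functions $\hat\psi_\lambda/\sqrt p$ are orthonormal for $p$ and bounded by $K\lesssim\sqrt J$.

By [9, Theorem 12.31], $CK^2\delta^{-2}s\log^4n$ independent samples of $n$ orthonormal functions bounded by $K$ give, after normalization, an RIP constant of order $s$ at most $\delta$, except with probability $n^{-\log^3n}$. Take $D_{kk}^2=\#\{n:k_n=k\}/(Lp(k))$. ∎

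## III. Modelling deterministic directions

A common way to produce directions is to advance some angular coordinates by the same amount at each step.

**Definition 2.** *A* chart *is a map $\Theta:[0,1)^{d-1}\to S_+$ such that $\Theta:\Theta^{-1}(O)\to O$ is a $C^\infty$ diffeomorphism of open sets for some non-empty open $O$ in the interior of $S_+$. An* arithmetic scheme of rank $r$ *consists of the $L=L_1\cdots L_r$ directions*

$$\Theta(\{a+n_1\alpha_1+\dots+n_r\alpha_r\}),\qquad 0\le n_i<L_i.$$

*The vectors $a,\alpha_i\in\mathbb R^{d-1}$ are arbitrary and may depend on $L$, $N$ and $\mathbf s$.*

**Example 1.** For $d=3$, the *equal-area chart* is

$$\Theta_0(u,v)=\big(\sqrt{1-u^2}\cos2\pi v,\ \sqrt{1-u^2}\sin2\pi v,\ u\big).$$

With $\gamma=(\sqrt5-1)/2$, the *golden-angle spiral*, or Fibonacci scheme, is

$$\theta_n=\Theta_0(n/L,\{n\gamma\}),\qquad0\le n<L. \tag{2}$$

The golden means scheme of MRI [10] also has rank one in the chart $\Theta_0$. Spiral phyllotaxis [11] has rank one in the chart with polar angle $\frac\pi2\sqrt u$. Latitude–longitude grids have rank two.

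## IV. Lower bounds for deterministic sampling

### A. The failure of uniform recovery

**Theorem 1.** *Fix $d$, a chart and a rank. Put $V_L=L^{2/3}$ if $d=3$ and the chart is $\Theta_0$, and $V_L=L^{d/(2d-2)}$ otherwise. There is a constant $C$ such that the following holds for every arithmetic scheme of this chart and rank. Suppose that some level $j$ satisfies*

$$s_j\ge CV_L\quad\text{and}\quad2^{j(d-1)}\ge CL. \tag{3}$$

*Then:*

1) *Some real $(\mathbf s,\mathbf M)$-sparse $w$ is not a solution of (1) with $y=Uw$.*
2) *If a map $\Delta$ satisfies $\|w-\Delta(Uw)\|_1\le C_1\sigma_{\mathbf s,\mathbf M}(w)_1$ for all $w$, then $C_1\ge s_j/(CV_L)$.*

**Remark 1** (The consequences of Theorem 1). For $d=3$, uniform recovery forces $L\gtrsim\max_j\min(s_j^{4/3},4^j)$. If the largest sparsity is of order $N^{3/2}$ and occurs in the finest level, an arithmetic scheme needs order $N^2$ lines, as full sampling does. Random directions need $O(N^{3/2}\log^6N)$. The theorem concerns the worst sparse image and makes no claim about typical ones.

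The proof rests on local aliasing. In MRI, aliasing lobes are located by treating neighbouring spokes as parallel [12]. Jaming, Negreira and Romero [13] made such an approximation rigorous for planar spirals and deduced lower bounds on condition numbers for Haar-sparse functions. We need exact null vectors, and we need to know how few coefficients carry them.

### B. A compressible null vector

Let $B$ be the closed unit ball of $\mathbb R^d$.

**Lemma 1.** *For each $K\ge1$ there is an $\epsilon\in(0,1/10)$, depending only on $K$ and $d$, with the following property. Let $R=2^j$ with $j<J$. Let $P(y)=\xi_0+Ay$, where $A$ is invertible, $\|A\|\le1$ and $P(B)\subset\mathcal Z$. Let $\Phi$ be real and smooth on $P(B)$, and put $\phi=\Phi\circ P$. Assume that:*

1) *on $B$ we have $|\partial_1\phi|\ge1/K$, and all derivatives of $\phi$ of orders $2,\dots,2d+2$ are bounded by $K$;*
2) *$\|A^{-1}\|+\sup_{P(B)}|\nabla\Phi|\le\epsilon R/\sqrt d$;*
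3) *$\langle\Phi(k/R)\rangle\le2\epsilon$ whenever $k\in\Omega$ and $k/R\in P(B)$.*

*Put $V=|\det A|^{-1}$. Then there is a real $h\in\ker U$, supported in level $j$, such that, with constants that may also depend on $K$,*

$$\|h\|_\infty\lesssim1,\qquad\sum_\lambda|h_\lambda|^{1/2}\lesssim V,\qquad\|h\|_2^2\gtrsim V. \tag{4}$$

*Proof.* On a chord of $B$ parallel to the first axis, $|\partial_1\phi|$ lies in $[m,m+2K]$ for some $m\ge1/K$. The part of the chord where $\langle\phi\rangle\le4\epsilon$ therefore has length at most $8\epsilon(2m+4K+2)/m\le64K^2\epsilon$. Fix $\epsilon$ so small that $\langle\phi\rangle>4\epsilon$ on at least half of $B/4$.

Take smooth functions $\chi,\beta$ with values in $[0,1]$ as follows. The function $\chi$ is supported in the interior of $B$ and equals 1 on $B/2$. The function $\beta$ is 1-periodic, vanishes where $\langle t\rangle\le2\epsilon$, and equals 1 where $\langle t\rangle\ge3\epsilon$. Define

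$$G(\xi)=\chi(P^{-1}\xi)\,\beta(\Phi(\xi)),\qquad\hat f(k)=VR^{-d/2}G(k/R),$$

and let $h$ be the coefficient vector of $f$. It is supported in level $j$, and $Uh=0$ by assumption 3.

Suppose that $y\in B/4$ and $\langle\phi(y)\rangle>4\epsilon$. By assumption 2, $G=1$ at the point of $R^{-1}\mathbb Z^d$ nearest to $P(y)$. Comparing volumes gives $\gtrsim R^d/V$ such lattice points, so $\|h\|_2^2\gtrsim V$.

The cells of the lattice points in $P(B)$ lie in $P(2B)$, so there are $\lesssim R^d/V$ of them. This gives $\|h\|_\infty\lesssim1$.

By Poisson summation, $h_{j,i,m}=\sum_{x\in m+R\mathbb Z^d}I_i(x)$, where

$$I_i(x)=\int\chi(y)\overline{\Psi_i(Py)}\,\beta(\phi(y))\,e(x\cdot Py)\,dy.$$

Expand $\beta(t)=\sum_n\beta_ne(nt)$. The function $\phi(y)-\phi(0)-\nabla\phi(0)\cdot y$ is bounded in $C^{2d+2}(B)$. Absorbing it into the amplitude and integrating by parts gives

$$|I_i(x)|\lesssim\sum_{n\in\mathbb Z}|\beta_n|(1+|n|)^{2d+2}\big(1+|A^Tx+n\nabla\phi(0)|\big)^{-2d-2}.$$

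Since $\|A\|\le1$, comparison with an integral gives $\sum_{x\in\mathbb Z^d}(1+|A^Tx+z|)^{-d-1}\lesssim V$ uniformly in $z$. The square root is subadditive and $\beta_n$ decays rapidly, so the middle estimate in (4) follows.

Finally, the wavelets are real and the lines are symmetric about the origin. Hence $\operatorname{Re}h$ and $\operatorname{Im}h$ are null vectors, and one of them satisfies (4). ∎

### C. Proof of Theorem 1

*The phase.* For a general chart, put $\Pi(\xi)=\Theta^{-1}(\xi/|\xi|)$ on the cone over $O$, and fix $\xi_*\in\mathcal Z$ in that cone. For $\Theta_0$, take instead

$$\xi_*=(0.7,0,0),\qquad\Pi(\xi)=\Big(\frac{\xi_3}{|\xi|},\ \frac1{2\pi}\arctan\frac{\xi_2}{\xi_1}\Big),\quad \xi_1>0.$$

This map inverts $\Theta_0$ modulo $\mathbb Z^2$ where $\xi_3>0$. In both cases $\Pi$ is a smooth submersion near $\xi_*$.

For $q\in\mathbb Z^{d-1}\setminus\{0\}$, set $T=|q|$ and $\Phi=q\cdot(\Pi-a)$. Let $p$ be the unit vector along $\nabla\Phi(\xi_*)$. Choose $\rho\in(0,1)$, independent of $q$, so that the closed ball of radius $5\rho$ about $\xi_*$ lies in $\mathcal Z$ and in the domain of $\Pi$, and so that $\partial_p\Phi\gtrsim T$ on it. On this ball all derivatives of $\Phi$ of orders $1,\dots,2d+2$ are $O(T)$.

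*The ellipsoid.* For a general chart, take $\xi_0=\xi_*$ and let $A$ be $\rho T^{-1/2}$ times an orthogonal matrix with first column $p$. Assumption 1 of Lemma 1 holds with $K$ independent of $q$, and $V\asymp T^{d/2}$.

For $\Theta_0$ a larger ellipsoid is available. With $\xi'=(\xi_2,\xi_3)$ we have $q\cdot\Pi=TF(\xi'/\xi_1)$, where $F$ is odd. In particular $p\perp e_1$. Let $t$ be a unit vector orthogonal to $p$ and $e_1$. The function $\partial_tF$ is even and vanishes at 0. Consequently $\nabla\partial_t\Phi(\xi_*)=0$, and

$$|\nabla\partial_t\Phi(\xi)|\lesssim T|\xi-\xi_*|. \tag{5}$$

Let $A$ have columns $\rho T^{-1/2}p$, $\rho T^{-1/2}e_1$ and $\rho T^{-1/3}t$, and put $\xi_0=\xi_*+3\rho T^{-1/3}e_3$. Then $P(2B)$ lies in $\{\xi_3>0\}$ and within $5\rho T^{-1/3}$ of $\xi_*$.

We have $|\partial_1\phi|\gtrsim T^{1/2}\geq1$. Derivatives of $\phi$ of order at least three are $O(1)$, as are second derivatives in the first two variables. By (5), the remaining second derivatives are $O(T\cdot T^{-1/3}\cdot T^{-2/3})=O(1)$. So assumption 1 again holds uniformly in $q$, now with $V\asymp T^{4/3}$.

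*The choice of $q$.* As $K$ is fixed, so is $\epsilon$. Divide $[0,1)^r$ into $O(L)$ boxes with sides at most $\epsilon/(rL_i)$. The pigeonhole principle, applied to the points $(\{q\cdot\alpha_i\})_{i\le r}$, gives $q\ne0$ with

$$T\lesssim L^{1/(d-1)},\qquad\langle q\cdot\alpha_i\rangle\le\epsilon/(rL_i)\quad(1\le i\le r).$$

Thus $\langle\Phi\rangle\le\epsilon$ at every point of $P(2B)$ that lies on a sampled line.

If $C$ in (3) is large, then $R/T$ is large, and assumption 2 holds even with the supremum taken over $P(2B)$. If $k\in\Omega$ and $k/R\in P(B)$, a sampled line passes within $\sqrt d/R$ of $k/R$. The nearby point of the line lies in $P(2B)$, and the two values of $\Phi$ differ by at most $\epsilon$. This is assumption 3.

*Conclusion.* Lemma 1 gives a null vector $h$ satisfying (4) with $V\lesssim V_L$. These estimates imply $\|h\|_1\asymp V$. Let $S$ index the $s_j$ largest entries of $h$ in level $j$. Off $S$ we have $|h_\lambda|^{1/2}\lesssim V/s_j$, so

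$$\|h_{S^c}\|_1\lesssim V^2/s_j\lesssim(V_L/s_j)\|h\|_1. \tag{6}$$

For large $C$, the vector $-h_{S^c}$ has the same measurements as $h_S$ and a smaller $\ell^1$ norm. This proves part 1. In part 2, taking $w=0$ gives $\Delta(0)=0$. Taking $w=h$ then gives $\|h\|_1\le C_1\|h_{S^c}\|_1$, and (6) finishes the proof. ∎

### D. Daubechies wavelets

The obstruction also applies to the wavelets used in [1].

**Proposition 2.** *Replace $U$ by $P_\Omega\,\mathrm{DFT}\,\mathrm{DWT}^{-1}$ for the full periodic Daubechies transform of any fixed order, Haar included. There are constants $t_0$ and $C$ such that part 1 of Theorem 1 holds whenever $N^{d-1}\ge CL$ and each of the $t_0$ finest levels has sparsity at least $CV_L$.*

*Proof.* Construct the real function $f$ above with $R=N/4$, and put $x_n=N^{-d/2}f(n/N)$. Meyer wavelets decay rapidly, so $x$ also satisfies (4). Its DFT vanishes on $\Omega$ and on $|k|_\infty\le0.15N$. Let $h'=\mathrm{DWT}\,x$.

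At depth $t$ from the finest scale, the discrete Daubechies basis vectors have bounded overlap. They are bounded by $O(2^{-dt/2})$, by convergence of the cascade algorithm [3, Section 6.5]. Hence $\sum|h'_\lambda|^{1/2}\lesssim V$, and depth $t$ contributes $O(2^{-dt/2}V)$ to $\|h'\|_1$.

Let $m_0$ be the 1-periodic low-pass symbol, which satisfies $|m_0|^2\ge1/2$ on $[-1/4,1/4]$. The numbers $\prod_i|m_0(k_i/N)m_0(2k_i/N)|^2$ sum to 1 over each class of frequencies modulo $N/4$. Each class has a member with $|k|_\infty\le N/8$. There the product is at least $4^{-d}$ and $\hat x(k)=0$. By Cauchy–Schwarz, two low-pass steps retain at most a fraction $1-4^{-d}$ of $\|x\|_2^2$.

The two finest levels of $h'$ therefore have energy $\gtrsim V$. Their entries are bounded, so $\|h'\|_1\gtrsim V$. Choose $t_0$ so that the depths beyond $t_0$ carry less than $\|h'\|_1/4$. As in (6), the $\lceil CV_L\rceil$ largest entries in the other levels carry more than $\|h'\|_1/2$. The restriction of $h'$ to these entries is not a solution of (1) for its own measurements. ∎

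## V. Recovery results for the golden-angle spiral

We return to Meyer wavelets and show that the bound for $\Theta_0$ is attained.

**Theorem 2.** *Let $d=3$, let the directions be given by (2), and let $0<\delta\le1/4$. If*

$$L\ge C\max_j\min\big((s_j/\delta)^{3/2},\,4^j\big),$$

*then there is an explicit diagonal $D$ with $\delta_{\mathbf s,\mathbf M}(DU)\le\delta$. Moreover, if $\|D(Uw-y)\|_2\le\tau$, every minimizer $\widetilde w$ of $\|w'\|_1$ subject to $\|D(Uw'-y)\|_2\le\tau$ satisfies*

$$\|w-\widetilde w\|_1\le4\sigma_{\mathbf s,\mathbf M}(w)_1+9\sqrt{\tilde s}\,\tau. \tag{7}$$

*Solutions of (1) with $y=Uw$ satisfy (7) with $\tau=0$. Conversely, if (1) recovers every $(\mathbf s,\mathbf M)$-sparse vector, then $L\ge c\max_j\min(s_j^{3/2},4^j)$.*

Thus (2) is optimal, up to a constant, among arithmetic schemes of bounded rank in the chart $\Theta_0$. Unlike the hypothesis of [1, Theorem 2], the condition involves neither the number of levels nor the ratios $s_i/s_j$.

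The converse is Theorem 1. The rest of this section proves the positive statements.

### A. From discrepancy to the RIP in levels

For any set of directions define

$$\mathcal D=\sup_Y\left|\frac{\#\{n:\theta_n\in Y\}}L-\frac{|Y|}{|S_+|}\right|,$$

where $Y$ runs over intersections of $S_+$ with at most $2d-1$ open or closed half-spaces through the origin. We use $\mathcal D$ to bound the entries of the Gram matrix, which [14] calls the transform point spread function.

**Lemma 2.** *Suppose that $\Omega$ contains every grid point with $|k|_\infty\le R_0$, where $R_0\ge12$. Let $s_*=\max\{s_j:2^j\ge R_0/3\}$, with $\max\emptyset=0$. There is an explicit diagonal $D$ such that $\delta_{\mathbf s,\mathbf M}(DU)\le\delta_*:=C\mathcal Ds_*$. If $\delta_*\le1/4$, the recovery estimates of Theorem 2 hold.*

*Proof.* Define a measure $\mu$ on the lines by

$$\int F\,d\mu=\frac{|S_+|}L\sum_n\int_{\mathbb R}F(t\theta_n)|t|^{d-1}dt,$$

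and let $\nu=\mu-d\xi$. Let $\Lambda(\xi)=\prod_i(1-|\xi_i|)_+$. Take a smooth $\chi$ with values in $[0,1]$, equal to 1 for $|\xi|_\infty\le1/2$ and to 0 for $|\xi|_\infty\ge1$. Put

$$\omega(k)=\chi(k/R_0)+(1-\chi(k/R_0))(\Lambda*\mu)(k).$$

These weights are non-negative and vanish at grid points outside $\Omega$. Set $D=\operatorname{diag}\sqrt\omega$ and $\Gamma=(DU)^*DU-I$. Since $\int\Lambda=1$,

$$\Gamma_{\lambda\lambda'}=\sum_{k\in\mathbb Z^d}(1-\chi(k/R_0))\,(\Lambda*\nu)(k)\,\overline{\hat\psi_\lambda(k)}\hat\psi_{\lambda'}(k). \tag{8}$$

This vanishes unless the two levels satisfy $|j-j'|\le1$ and $2^j,2^{j'}>R_0/2.4\ge5$. We claim that it is always $O(\mathcal D)$.

Choose $b\in C_c^\infty(0,\infty)$ equal to 1 on $[0.1,2]$. Put $b_0(\xi)=b(|\xi|_\infty)|\xi|^{-d}$ and $W(z)=\int_{\mathbb R} b(|t|)e(tz)\,dt/|t|$, which is a Schwartz function. For $x\in\mathbb R^d$ and $\theta\in S_+$,

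$$\int_{\mathbb R}b_0(t\theta)e(tx\cdot\theta)|t|^{d-1}dt=W\Big(\frac{x\cdot\theta}{|\theta|_\infty}\Big)=-\int W'(z)\,\mathbf 1\{x\cdot\theta\le z|\theta|_\infty\}\,dz.$$

Split $S_+$ according to the index and sign of the first coordinate of largest modulus. Each set in the last integral becomes a disjoint union of at most $2d$ sets allowed in $\mathcal D$. Polar coordinates now give $\|\widehat{b_0\nu}\|_\infty\lesssim\mathcal D$.

Multiplying a finite measure by $g\in C_c^\infty$ increases the supremum of its Fourier transform by a factor of at most $\|\hat g\|_1$. Take a smooth $\zeta$ supported in $0.1<|\xi|_\infty<2$ and equal to 1 on $0.2\le|\xi|_\infty\le1.4$. Apply this observation with $g=\zeta|\xi|^d$, and use the homogeneity of $\nu$. For $R=2^j$, the measure $\nu_R=\zeta(\cdot/R)\nu$ satisfies $\|\hat\nu_R\|_\infty\lesssim R^d\mathcal D$.

We have $\hat\Lambda\ge0$ and $\sum_{m\in\mathbb Z^d}\hat\Lambda(m-x)=1$. Poisson summation therefore gives, for every $x$,

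$$\Big|\sum_k(\Lambda*\nu_R)(k)e(k\cdot x)\Big|=\Big|\sum_m\hat\Lambda(m-x)\hat\nu_R(m-x)\Big|\lesssim R^d\mathcal D.$$

As $R\ge5$, the functions $\Lambda*\nu$ and $\Lambda*\nu_R$ agree on $R\mathcal A$. So (8) equals $R^{-d}\sum_k(\Lambda*\nu_R)(k)g(k/R)e(k\cdot x)$ for some $x$, where now

$$g(\xi)=2^{(j-j')d/2}(1-\chi(R\xi/R_0))\overline{\Psi_i(\xi)}\Psi_{i'}(2^{j-j'}\xi).$$

The factor involving $\chi$ equals 1 on $\mathcal A$ when $R\ge2.5R_0$, and has bounded derivatives otherwise. Hence $\|\hat g\|_1\lesssim1$, and the claim follows.

For every $(\mathbf s,\mathbf M)$-sparse support $S$ and every $\lambda'$, we thus have $\sum_{\lambda\in S}|\Gamma_{\lambda\lambda'}|\le\delta_*$. Gershgorin's theorem gives $\delta_{\mathbf s,\mathbf M}(DU)\le\delta_*$.

For any $h$, the identity $h=(DU)^*DUh-\Gamma h$ now gives

$$\|h_S\|_1\le\delta_*\|h\|_1+\sqrt{\tilde s(1+\delta_*)}\,\|DUh\|_2.$$

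Take $h=\widetilde w-w$, and let $S$ support a best $(\mathbf s,\mathbf M)$-sparse approximation of $w$. Minimality gives $\|h\|_1\le2\|h_S\|_1+2\sigma_{\mathbf s,\mathbf M}(w)_1$, and feasibility gives $\|DUh\|_2\le2\tau$. For $\delta_*\le1/4$ these inequalities imply (7). ∎

### B. The discrepancy of the golden-angle spiral

Aistleitner, Brauchart and Dick [15] bounded the cap discrepancy of spherical Fibonacci points by $O(L^{-1/2})$; see [16] for recent results in other metrics. A bound of that order in Lemma 2 would require $L\gtrsim s^2$. For regions bounded by great circles we prove more.

**Proposition 3.** *The directions (2) satisfy $\mathcal D\lesssim L^{-2/3}$.*

The method is van der Corput's. For a fixed planar domain, it is known that simple inflection points do not spoil his exponent [17]. We need uniformity over all great circles, whose curvature in the chart can be arbitrarily small. The inequality $\langle q\gamma\rangle\ge1/(3q)$, valid for all $q\ge1$, supplies this uniformity.

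Write $((t))=\{t\}-1/2$. Let $I$ be an interval of length at most $X$, where $X\ge2$. For real $F\in C^2(I)$ put $S_q=\sum_{n\in I}e(qF(n))$. We use three classical estimates.

- **Erdős–Turán and Koksma** [18, Chapter 2]. For $H>0$, $\ |\sum_{n\in I}((F(n)))|\lesssim X/H+\sum_{1\le q\le H}|S_q|/q$.
- **Kusmin–Landau** [19, Theorem 2.1]. If $F'$ is monotone and $\langle qF'\rangle\ge\eta>0$ on $I$, then $|S_q|\lesssim1/\eta$.
- **Van der Corput** [19, Theorem 2.2]. If $|F''|\asymp\kappa$ on $I$, then $|S_q|\lesssim X(q\kappa)^{1/2}+(q\kappa)^{-1/2}$.

**Lemma 3.** *Let $F(t)=\gamma t+f(t)$, where $f'$ is monotone and $|f'|\le m$ on $I$, with $m>0$. Then*

$$\Big|\sum_{n\in I}((F(n)))\Big|\lesssim X\sqrt m+\log^2X. \tag{9}$$

*If in addition $|f''|\asymp\kappa$ on $I$, with $0<\kappa\lesssim X^{-2}$, then*

$$\Big|\sum_{n\in I}((F(n)))\Big|\lesssim X\kappa^{1/3}+m^{3/4}\kappa^{-1/2}+\log^2X. \tag{10}$$

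*Proof.* Put $Q_0=(6m)^{-1/2}$. For $q\le Q_0$ we have $qm\le\langle q\gamma\rangle/2$, so $|S_q|\lesssim1/\langle q\gamma\rangle$. The points $q\gamma$ with $0\le q\le2Q$ are $1/(6Q)$-separated modulo 1. Dyadic summation gives $\sum_{q\le X}(q\langle q\gamma\rangle)^{-1}\lesssim\log^2X$. Taking $H=\min(Q_0,X)$ proves (9).

For (10), take $H=\min(\kappa^{-1/3},X)$. It remains to treat the $O(\log X)$ non-empty ranges $Q<q\le\min(2Q,H)$, where $Q=2^iQ_0$ and $i\geq0$. Let $\gamma_1$ be any value of $F'$ on $I$. We first show that

$$\#\{1\le q\le2Q:\langle q\gamma_1\rangle\le\eta\}\lesssim Q\eta+Q/Q_0. \tag{11}$$

We may assume $\eta<1/2$ and that the set is non-empty. Consider the integer points $(q,p)$ in the parallelogram $|q|\le2Q$, $|q\gamma_1-p|\le\eta$. If they are not collinear, Pick's theorem bounds their number by a multiple of the area $8Q\eta$. Otherwise they are multiples of a single point $(q_0,p_0)$ with $1\le q_0\le2Q$. If $q_0>Q_0$, there are at most $2Q/Q_0$ positive multiples. If $q_0\le Q_0$, then $|q_0\gamma_1-p_0|\ge1/(6q_0)$, and there are at most $12Q\eta$. This proves (11).

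Put $\eta_1=CQX\kappa+\sqrt{Q\kappa}$, with $C$ so large that $2Q|F'-\gamma_1|\le\eta_1/2$ on $I$. If $\langle q\gamma_1\rangle>\eta_1$, then $|S_q|\lesssim1/\langle q\gamma_1\rangle$. In all cases $|S_q|\lesssim(Q\kappa)^{-1/2}$, because $XQ\kappa\le X\kappa^{2/3}\lesssim1$. Grouping the values of $\langle q\gamma_1\rangle$ dyadically above $\eta_1$ and using (11), we find that this range contributes

$$\sum_q\frac{|S_q|}q\lesssim X\sqrt{Q\kappa}+\frac1{Q_0\sqrt{Q\kappa}}+\log(2+1/\eta_1).$$

The logarithm is at most $\log(2+Q_0)+1/(Q_0\eta_1)$, and $Q_0\le X$. Summing over $Q$ gives

$$O\big(X\sqrt{H\kappa}+Q_0^{-3/2}\kappa^{-1/2}+\log^2X\big),$$

which proves (10). ∎

*Proof of Proposition 3.* Assume $L\geq2$. Consider a great circle whose highest point has height $a\in(0,1)$, and put $b=\sqrt{1-a^2}$. In the chart $\Theta_0$ it has the branches $v=v_0\pm g(u)$, $0\le u\le a$, where

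$$g(u)=\frac1{2\pi}\arccos\frac{bu}{a\sqrt{1-u^2}}.$$

The function $g$ decreases from $1/4$ to 0, and

$$g'=-\frac b{2\pi(1-u^2)\sqrt{a^2-u^2}},\qquad\frac{g''}{g'}=\frac{2u}{1-u^2}+\frac u{a^2-u^2}\asymp\frac u{a^2-u^2}.$$

Let $Z=aL$ and $f(t)=c\pm g(t/L)$, with $c$ arbitrary. We claim that every interval $I\subset[0,Z]$ satisfies

$$\Big|\sum_{n\in I}((\gamma n+f(n)))\Big|\lesssim L^{1/3}. \tag{12}$$

We may assume that $Z$ is large. Intersect $I$ with the following pieces.

1) The intervals $[Z-2X,Z-X]$, with $X=Z/4,Z/8,\dots$ and $X\ge2$. Here $|f''|\asymp|f'|/X$, so $|f'|$ has a constant order $m$. The variation of $f$ is at most $1/4$, so $m\lesssim1/X$. Estimate (10) with $\kappa=m/X$ gives $O(X^{1/3})$, and these bounds sum to $O(Z^{1/3})$. The remaining interval next to $Z$ contributes $O(1)$.

2) The intervals $[X,2X]$, with $X=Z/4,Z/8,\dots$ and $X\ge Z^{5/6}$. Here $|f'|\asymp b/Z$ and $|f''|\asymp bX/Z^3$. Estimate (10) gives $O(X^{4/3}/Z+Z^{3/4}X^{-1/2}+\log^2X)$. These bounds also sum to $O(Z^{1/3})$.

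3) The remaining interval next to 0, which has length $O(Z^{5/6})$. Estimate (9) with $m\asymp1/Z$ gives $O(Z^{1/3})$.

This proves (12). For a meridian, $f$ is constant, and (9) gives the same bound for every $I\subset[0,L]$.

Now let $Y$ be one of the sets defining $\mathcal D$. Cut $[0,1]$ at the heights of the highest points and intersection points of its boundary circles. There are $O(1)$ cuts, and each height, including 0, carries at most one direction. Between consecutive cuts, the horizontal section of $Y$ is empty, a full circle, or a union of $O(1)$ arcs. The endpoints $v_-(u)\le v_+(u)$ of these arcs have the form $c$ or $c\pm g(u)$.

The indicator of $\gamma n\in[v_-,v_+)+\mathbb Z$ equals

$$v_+-v_-+((\gamma n-v_+))-((\gamma n-v_-)),$$

with $v_\pm$ evaluated at $n/L$. Other endpoint conventions follow by arbitrarily small changes of $c$. By (12), the last two terms sum to $O(L^{1/3})$. The endpoints are monotone and bounded, so the sum of $v_+-v_-$ is $L\int(v_+-v_-)\,du+O(1)$. Since $du\,dv$ is normalized area on $S_+$, the proposition follows. ∎

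*Proof of Theorem 2.* The hypothesis makes $L$ large. We have $|\theta_{L-m}-e_3|=\sqrt{2m/L}$. For an integer $1\le q\le\sqrt L$, consider the $q$ indices with $q^2-q<m\le q^2$. Their directions lie within $O(L^{-1/2})$ of the parallel at distance $q\sqrt{2/L}$ from the pole. Their longitudes are $O(1/q)$-dense, because $\gamma$ has bounded partial quotients.

Hence the directions are $O(L^{-1/2})$-dense in $S_+$, and Lemma 2 applies with $R_0=c\sqrt L$. If $2^j\ge R_0/3$ and $C$ is large, then $L<C4^j$. The hypothesis then forces $s_j\le\delta(L/C)^{2/3}$. By Proposition 3, $\delta_*\le\delta$ once $C$ is large enough. ∎

**Remark 2** (The plane). Equally spaced lines in $\mathbb R^2$ form an arithmetic scheme with $\mathcal D\lesssim1/L$ and $R_0\asymp L$. Theorem 1 and Lemma 2 show that, in our model, the number of lines asked for in [1] is of order $\max_j\min(s_j,2^j)$. The superlinear cost first appears when $d=3$.

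## VI. Perturbations and preconditioning

The conjecture in [1] allows $U$ to be merely close to a matrix with the RIP in levels. This does not remove the obstruction, even after arbitrary linear processing of the data.

**Theorem 3.** *Assume the hypotheses of Theorem 1, including (3). Let $G$ and $E$ be any matrices for which $\delta=\delta_{\mathbf s,\mathbf M}(GU+E)<1$. Then, in operator norm,*

$$\|E\|\ge\sqrt{1-\delta}-C'\sqrt{V_L/s_j}.$$

*Proof.* Let $h$ be the null vector from Section IV-C. Split level $j$ into blocks of $s_j$ entries (the last may be shorter) in decreasing order of modulus, and write $h=h^0+h^1+\cdots$ accordingly. By (4),

$$t:=\sum_{i\ge1}\|h^i\|_2\le\|h\|_1/\sqrt{s_j}\lesssim\sqrt{V_L/s_j}\,\|h\|_2.$$

Each block is $(\mathbf s,\mathbf M)$-sparse, and $Uh=0$. Therefore

$$\|Eh\|_2=\|(GU+E)h\|_2\ge\sqrt{1-\delta}\,(\|h\|_2-t)-\sqrt2\,t.$$

Dividing by $\|h\|_2$ completes the proof. ∎

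For example, allow $\delta\le1/2$ and $\|E\|\le1/2$ in three dimensions. Arithmetic schemes still need $L\gtrsim\max_j\min(s_j^{4/3},4^j)$, and the count for the golden-angle spiral is still of order $\max_j\min(s_j^{3/2},4^j)$.

We have not determined the best exponent over all charts. It lies between $4/3$ and $3/2$. The larger value for $\Theta_0$ comes from the degeneracy (5) at the equator, and we leave open whether a chart that avoids such degeneracies attains $4/3$.
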